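# The Number of Steps Needed for Robust Estimation of Multivariate Location and Scatter

Claude

*Autonomous unpublished manuscript*

**Abstract** The $k$-step Spatial Sign Covariance Matrix has a high breakdown point for every $k$, but becomes affine equivariant only in the limit. We show that a large class of finite-step estimators faces the same obstacle. Such an estimator starts from the spatial median and computes $N$ further numbers. Each is a bounded average, a quantile, or a univariate M-estimate with bounded monotone score, based on a function of single observations that may depend arbitrarily on earlier results. In dimension $p\ge2$, an affine equivariant estimator of location or scatter of this kind has asymptotic breakdown point zero at the normal model. We also find how large $N$ must be to keep the maximum bias bounded over all normal distributions with mean in the unit ball and covariance eigenvalues between $1/\kappa$ and $1$. For a fixed dimension and a fixed contamination fraction below one half, the exact order is $\log\kappa/\log\log\kappa$ with averages only, and $\sqrt{\log\kappa}$ with general steps.

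**Keywords** Affine equivariance · Breakdown point · $k$-step estimators · Maximum bias · Spatial signs

## 1 Introduction

Let $X$ be a $p$-variate observation with distribution
$$F=(1-\varepsilon)P+\varepsilon Q,\tag{1}$$
where $P=N(\mu,\Sigma)$ and $Q$ is an arbitrary distribution of outliers. We want to estimate the center $\mu$ and the shape of $\Sigma$, that is, $\Sigma$ up to a factor. Estimators are identified with their functionals, and we write $Ff$ for $E_F[f(X)]$.

Croux et al (2010) studied the *$k$-step Sign Covariance Matrix* (SCM),
$$\Sigma_k(F)=E_F\left[\frac{(X-\theta_0)(X-\theta_0)^t}{(X-\theta_0)^t\Sigma_{k-1}^{-1}(F)(X-\theta_0)}\right],\qquad k\ge0,\tag{2}$$
where $\Sigma_{-1}=I$ and $\theta_0$ is the $L_1$-median, or spatial median. For fixed $k$ this estimator is explicit and has a 50% breakdown point, but it is only orthogonally equivariant. Its normalized limit is the M-estimator of Tyler (1987). That estimator is affine equivariant, but it is defined implicitly and its breakdown point is at most $1/p$ (Dümbgen and Tyler, 2005).

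Other fast estimators also give up affine equivariance, among them the OGK estimator of Maronna and Zamar (2002) and the generalized SCM of Raymaekers and Rousseeuw (2019). The familiar estimators that are both robust and affine equivariant require solving a system of equations or searching over subsets of the data. Could better weights, or a cleverer sequence of averages and medians, give an explicit estimator with both properties? If not, how many steps are needed when $\Sigma$ is far from spherical?

Our first contribution is a negative answer to the first question, for every $p\ge2$. We consider estimators that compute the $L_1$-median, followed by $N$ bounded averages, quantiles or univariate monotone M-estimates of functions of $X$. If such an estimator is affine equivariant, its breakdown point at the normal model is zero. No continuity is assumed, and all computations between the steps are free.

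Our second contribution answers the other question. Fix $p$ and $0<\varepsilon<1/2$, and suppose that $\|\mu\|\le1$ and that the eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$. The number of steps needed for a bounded maximum bias is of exact order $\log\kappa/\log\log\kappa$ if the steps are averages, and of exact order $\sqrt{\log\kappa}$ in general. A fixed number suffices if one may also take quantiles over subsets of $p$ observations.

Earlier work on $k$-step estimators mostly concerns what a given update inherits from its starting value. See Lopuhaä and Rousseeuw (1991) for the breakdown point, He and Portnoy (1992) for the rate of convergence, and Rousseeuw and Croux (1994) for the maximum bias. Franks and Moitra (2020) and Lau and Ramachandran (2025) bound the number of iterations of (2) on uncontaminated samples, and Cheng et al (2019) give a robust covariance algorithm whose cost has a factor $\log\kappa$.

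The barriers to robust estimation found by Bernholt (2006), Hardt and Moitra (2013), and Chen and Cherapanamjeri (2023) arise when the dimension grows. The closest setting to ours is the statistical query model of Kearns (1998), used for robust estimation by Diakonikolas et al (2017). Those lower bounds also rely on a growing dimension, and on averages being reported with an error. Here every step is computed exactly, and the obstacle already appears in the plane.

Section 2 defines the class of estimators and states the lower bound. Section 3 constructs estimators that attain the resulting number of steps. Section 4 concludes and lists the limitations. The lower bound is proved in the Appendix.

## 2 Breakdown point

A *step* computes a number
$$\theta(F)=\inf\{t\in\mathbb R:\ E_F[\psi(X,t)]\ge0\}\in[-\infty,\infty],\tag{3}$$
where the score $\psi(x,t)$ is bounded, Borel in $x$, and nondecreasing in $t$. Examples are:

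- the average of a bounded function $f$, with $\psi(x,t)=\max(-L,\min(t,L))-f(x)$ for $L>\sup|f|$;
- a quantile or weighted quantile of any Borel function $f$, with $\psi(x,t)=w(x)(1\{f(x)\le t\}-\alpha)$ and $w\ge0$ bounded;
- a univariate M-estimate of location or scale of $f(X)$, with bounded monotone score.

An *estimator of length $N$* first computes the $L_1$-median $\theta_0(F)$, which is unique under (1) (Milasevic and Ducharme, 1987). It then performs $N$ steps $\theta_1,\dots,\theta_N$. The score of step $j$, including its bound, may depend in any way on $\theta_0,\dots,\theta_{j-1}$. The output is a vector $T(F)$ and a positive definite matrix $V(F)$, both arbitrary functions of $\theta_0,\dots,\theta_N$. The estimator is of *averaging type* if all $N$ steps are averages.

The $k$-step SCM is of averaging type, with $N=(k+1)p(p+1)/2$. It keeps a finite length if its eigenvalues are re-estimated by the MAD of the projected data. The OGK estimator based on the MAD or the $\tau$-scale has finite length, and so does the generalized SCM. Any of these may be followed by a fixed number of bounded reweighting steps, or of the concentration steps of Rousseeuw and Van Driessen (1999).

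Write $\lambda_1\ge\dots\ge\lambda_p$ for ordered eigenvalues. We measure the maximum bias of location and of shape by
$$B_T(\varepsilon,P)=1+\sup_F\,(T(F)-\mu)^t\Sigma^{-1}(T(F)-\mu),\qquad B_V(\varepsilon,P)=\sup_F\frac{\lambda_1(\Sigma^{-1}V(F))}{\lambda_p(\Sigma^{-1}V(F))},$$
where $F$ ranges over all distributions (1). Both are at least one. The breakdown point at $P$ is the infimum of the $\varepsilon$ for which the bias is infinite. If $B_V$ is infinite, then $V$ explodes or implodes, so it also breaks down as a scatter estimator. Let
$$\mathcal N_\kappa=\{N(\mu,\Sigma):\ \|\mu\|\le1,\ 1/\kappa\le\lambda_p(\Sigma)\le\lambda_1(\Sigma)\le1\}.$$

**Theorem 1** *Let $p\ge2$ and $0<\varepsilon<1/2$. There is a constant $C=C(p,\varepsilon)$ such that, for every estimator of length $N\ge1$ and every $\kappa\ge1$,*
$$\min\Big\{\sup_{P\in\mathcal N_\kappa}B_T(\varepsilon,P),\ \sup_{P\in\mathcal N_\kappa}B_V(\varepsilon,P)\Big\}\ \ge\ \kappa\,e^{-CN^2}.$$
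*For estimators of averaging type, the right-hand side can be replaced by $\kappa\,e^{-CN\log(N+1)}$.*

The constant estimator $V=I$ has shape bias at most $\kappa$ on $\mathcal N_\kappa$. A fixed number of steps therefore gains at most a constant factor over ignoring the data. This is compatible with the 50% breakdown point of the $k$-step SCM, which concerns one uncontaminated configuration at a time.

For an affine equivariant estimator the bias does not depend on $P$. Letting $\kappa$ tend to infinity gives the following.

**Corollary 1** *Let $p\ge2$ and consider an estimator of finite length. If $T$ is affine equivariant, its breakdown point is zero at every nondegenerate normal distribution. The same holds for $V$ if it is affine equivariant up to a positive factor.*

The median and the MAD show that $p\ge2$ is needed. The proof of Theorem 1 also covers orientation: for fixed $N$, the worst-case angular error in estimating the last principal axis stays bounded away from zero as $\kappa\to\infty$.

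The idea of the proof is to place the good data near an unknown hyperplane. Two generic hyperplanes intersect, so a single observation says little about which one it came from. The outliers can use this to make many hyperplanes give exactly the same result at each step.

## 3 Number of steps

In this section we show that the number of steps required by Theorem 1 is also sufficient.

**Theorem 2** *Let $p\ge2$ and $0<\varepsilon<1/2$. There are constants $B_0$ and $C$, depending only on $p$ and $\varepsilon$, such that for every $\kappa\ge16$ there exist*

*(i) an estimator of averaging type, of length at most $C\log\kappa/\log\log\kappa$, and*

*(ii) an estimator using averages and weighted medians, of length at most $C\sqrt{\log\kappa}$,*

*each satisfying $B_T(\varepsilon,P)\le B_0$ and $B_V(\varepsilon,P)\le B_0$ for all $P\in\mathcal N_\kappa$. The estimators may depend on $\varepsilon$ and $\kappa$.*

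**Corollary 2** *Fix $p\ge2$, $0<\varepsilon<1/2$ and $B\ge B_0$. As $\kappa\to\infty$, the smallest length for which the bias of location, of shape, or of both is at most $B$ on $\mathcal N_\kappa$ is of exact order $\sqrt{\log\kappa}$. For estimators of averaging type it is of exact order $\log\kappa/\log\log\kappa$.*

The next three subsections prove Theorem 2. From here on, constants depend only on $p$ and $\varepsilon$, and $C$ may change from line to line. We fix $P\in\mathcal N_\kappa$ and $F$ as in (1). At other distributions, a procedure that fails or exceeds its allotted length returns $(0,I)$.

### 3.1 Reduction to regression

We standardize the coordinates one at a time. Suppose that for some $0\le d<p$ we have found an invertible affine function $Z$ of the first $d$ coordinates of $X$ such that
$$\|E_PZ\|\le C,\qquad C^{-1}I\le\operatorname{Cov}_P(Z)\le CI.\tag{4}$$
This is vacuous for $d=0$. Let $Y$ be the next coordinate and put $\tilde Z=(1,Z^t)^t$. Under $P$ we have $Y=\beta^t\tilde Z+\sigma e$, with $e$ standard normal and independent of $Z$, and $\sigma\ge\kappa^{-1/2}$. Put
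$$r_b=Y-b^t\tilde Z,\qquad D(b)=(Pr_b^2)^{1/2}.$$
Then $D(0)\le\sqrt2$ and $D(b)\ge\sigma$. By (4), $D(b)$ is within constant factors of $\sigma+\|b-\beta\|$.

It suffices to find $b$ and $\rho$ with
$$D(b)\le\rho\le C\sigma.\tag{5}$$
Indeed, appending $r_b/\rho$ to $Z$ then preserves (4), with a new constant. After $p$ stages we have $Z=A(X-T)$ for some $A$ and $T$, and (4) bounds the bias of $T$ and of $V=(A^tA)^{-1}$.

Since $r_b$ is normal under $P$, we have $P(|r_b|\le t)\le Ct/D(b)$ and $P(|r_b|>t)\le D(b)^2/t^2$. As $\varepsilon<1/2$, there is thus a constant $L\ge1$ such that
$$D(b)\le t/L\ \Longrightarrow\ F(|r_b|\le t)\ge\tfrac12\ \Longrightarrow\ D(b)\le Lt,\tag{6}$$
and such that, for every event $U$,
$$P(U)\ge\tfrac12\ \Longrightarrow\ F(r_b^21_U)\ge D(b)^2/L^2.\tag{7}$$
By (6), the median $s(b)$ of $|r_b|$ under $F$ lies between $D(b)/L$ and $LD(b)$.

### 3.2 Averages

We maintain a pair $(b,\rho)$ with $D(b)\le\rho$, starting from $(0,2)$. Each round has two parts and uses a bounded number of averages.

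First, since $\|b-\beta\|\le C\rho$, a grid around $b$ with a bounded number of points contains a point $b'$ with $D(b')\le\sigma+\rho/(4L^2)$. Compute $F(|r_{b'}|\le\rho/(2L))$ at every grid point. If all these values are below $1/2$, then (6) gives $\sigma>\rho/(4L^2)$. In that case (5) holds and we stop. Otherwise (6) provides a point $b'$ with $D(b')\le\rho/2$.

Second, choose a constant $c_1$ with $P(\|Z\|>c_1)\le1/4$ and let
$$U=\{\|Z\|\le c_1,\ |r_b|\le2\rho\},$$
so that $P(U)\ge1/2$. From the second moments of $(\tilde Z,Y)$ on $U$, compute the minimizer $b''$ of $F(r_{b''}^21_U)$, and call the minimum $v^2$. By (7), $D(b'')\le Lv$. Continue with whichever of $(b',\rho/2)$ and $(b'',Lv)$ has the smaller second entry.

To count the rounds, put $\xi=(\log\kappa)^{-1/3}$ and call a round *slow* if $Lv>\xi\rho$. Every other round multiplies $\rho$ by at most $\xi$. Since always $\rho\ge\sigma\ge\kappa^{-1/2}$, there are at most $\log(2\sqrt\kappa)/\log(1/\xi)$ such rounds.

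On $U$ we have $|r_\beta|\le c_2\rho$ for a constant $c_2$, and hence
$$v^2\le F(r_\beta^21_U)\le\sigma^2+Q\big(r_\beta^2\,1\{|r_\beta|\le c_2\rho\}\big).$$
In a slow round, $v^2>4a^2$ with $a=\xi\rho/(2L)$. So either $\sigma>a$, or
$$Q(a<|r_\beta|\le c_2\rho)\ge\frac{\xi^2}{2L^2c_2^2}.$$
Because $\rho$ at least halves in every round, the first case occurs at most $C\log(2/\xi)$ times. For the same reason, each positive number lies in at most $C\log(2/\xi)$ of the intervals $(a,c_2\rho]$. As $Q$ has mass one, the second case occurs at most $C\xi^{-2}\log(2/\xi)$ times. The total number of rounds is at most $C\log\kappa/\log\log\kappa$, which proves (i).

The gain over $\log\kappa$ arises because outliers that slow down one round are soon trimmed. A similar count appears in the analysis of Newton's method by Radzik (1992).

### 3.3 Medians

We first find very small cells in $Z$-space in which the good data are a majority. We then repeatedly fit the medians of the residuals in these cells, as in the resistant line (Johnstone and Velleman, 1985). If $d=0$ there is a single cell, the whole space, and the next two paragraphs are not needed.

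Put $\zeta=(1/2-\varepsilon)/2$. By (4), there is a constant $t>0$ such that $Z$ lies within $2t$ of any given hyperplane with $P$-probability less than $\zeta/2$. Take a bounded number of disjoint cubes $J$ of diameter at most $t$, in a fixed bounded region, that cover $P$-mass at least $1-\zeta/2$. Take them so small that the $P$-density of $Z$ varies on each by a factor of at most $1+\zeta/2$. Call $J$ *good* if
$$(1-\varepsilon)P(Z\in J)\ge(\tfrac12+\zeta)F(Z\in J).$$
The good cubes have total $P$-mass at least $(1-\varepsilon)-\zeta/2-(1/2+\zeta)=\zeta/2$.

Split each cube into $2^d$ equal cubes, keep one with the smallest $F$-mass, and repeat this $n$ times. This uses $Cn$ averages and gives a cell $J^*\subset J$, with center $z_J$. Its $F$-mass is at most $2^{-nd}$ times that of $J$, and its $P$-mass is at least $2^{-nd}/(1+\zeta/2)$ times that of $J$. For good $J$, the component $(1-\varepsilon)P$ therefore supplies a fraction at least $(1+\zeta)/2$ of the mass of $J^*$. By the choice of $t$, the centers $z_J$ of the good cells do not all lie within $t$ of one hyperplane. So we can pick $d+1$ of them, each at distance more than $t$ from the affine hull of the previous ones. The matrix with rows $\tilde z_J^t$ formed from these points has a bounded inverse.

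Now perform rounds, starting from $b=0$. In each round compute, for every cell, the median $m_J$ of $r_b$ under $F$ given $Z\in J^*$. For a good cell the majority property gives
$$|m_J-(\beta-b)^t\tilde z_J|\le C(2^{-n}\|\beta-b\|+\sigma).$$
For every $d+1$ cells with affinely independent centers, solve the equations $(b'-b)^t\tilde z_J=m_J$. Among these boundedly many solutions keep the one, $b_{\rm new}$, with the smallest $s(b')$. One of the solutions comes from the good cells selected above, so
$$D(b_{\rm new})\le c_3\big(2^{-n}D(b)+\sigma\big)$$
for a constant $c_3\ge1$. Take $n=\lceil\sqrt{\log\kappa}+\log_2(2c_3)\rceil$. After $\lceil\sqrt{\log\kappa}\rceil$ rounds,
$$D(b)\le\sqrt2\cdot2^{-\log\kappa}+2c_3\sigma\le C\sigma,$$
and (5) holds with $\rho=Ls(b)$. This proves (ii). $\square$

### 3.4 Subsets of $p$ observations

Theorem 1 depends on the scores being functions of a single observation. Exact fits to small subsets, the basis of resampling algorithms (Rousseeuw and Leroy, 1987), remove the dependence on $\kappa$.

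**Proposition 1** *Let $0<\varepsilon<1/2$, and allow as steps the quantiles of functions of $p$ independent observations from $F$. Then a number of steps depending only on $p$ suffices to make $B_T$ and $B_V$ at most $C(p,\varepsilon)$ at all nondegenerate normal distributions.*

*Proof.* In the setting of Section 3.1, let $\hat b$ be the exact fit to $d+1\le p$ independent observations, set to zero if it is not unique. By (4), $\|\hat b-\beta\|\le C\sigma$ with probability at least $1/2$ under $P$, and hence at least $2^{-p-1}$ under $F$. For each coordinate of $\hat b$, one of its quantiles of levels $i/2^{p+2}$, $0<i<2^{p+2}$, is then within $C\sigma$ of that coordinate of $\beta$. Among all vectors formed from these quantiles, take the $b$ with the smallest $s(b)$. It satisfies (5) with $\rho=Ls(b)$. No bound on $\mu$ or $\Sigma$ was used. $\square$

## 4 Conclusion

The $k$-step SCM reaches affine equivariance only after infinitely many steps, and this is not a defect of its weights. No fixed number of steps of the form (3) combines affine equivariance with a positive breakdown point in two or more dimensions. The number of steps needed for a bounded bias does grow slowly with the condition number, and medians reduce it substantially.

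The results have limitations. They concern the asymptotic bias for fixed $p$ and $\varepsilon$, and we have not optimized the constants. The lower bound holds for any model that contains $\mathcal N_\kappa$, but the upper bounds are proved only for normal distributions. The estimators of Section 3 serve to show that the orders are sharp. They are not equivariant or tuned for efficiency, and their grids grow quickly with $p$.

Apart from the initial $L_1$-median, our class excludes steps that solve several equations simultaneously. It also excludes ranks and pairwise scales, which are used in the deterministic MCD of Hubert et al (2012). We do not know whether statistics based on subsets of between $2$ and $p-1$ observations can give a bounded bias in a fixed number of steps.

## Appendix

*Proof of Theorem 1.* We construct the outliers step by step, in the manner of the resisting oracles of Nemirovski and Yudin (1983). Functions other than densities are bounded and Borel.

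### A.1 Normal distributions near a hyperplane

Write $x=(z,y)$ with $z\in\mathbb R^{p-1}$, and $\tilde z=(1,z^t)^t$. Let $h\le1/p$ be a positive constant, fixed in A.3. If $\kappa<4/h^2$ the theorem is trivial for large $C$. Otherwise let $M$ be the largest power of two with $\sigma:=h/M\ge2\kappa^{-1/2}$. Then $M\ge h\sqrt\kappa/4$.

Let $\Gamma=\{0,\sigma,\dots,(M-1)\sigma\}^p$. For $\beta=(\beta_0,\beta_1)\in\Gamma$, with $\beta_1\in\mathbb R^{p-1}$, let $P_\beta=N(\mu_\beta,\Sigma_\beta)$ be the distribution of
$$(Z,\ \beta^t\tilde Z+\sigma e),\qquad Z\sim N(0,I/4),\quad e\sim N(0,1)\ \text{independent}.$$
The shear $(z,y)\mapsto(z,y+\beta_1^tz)$ and its inverse have norm at most $2$. So the eigenvalues of $\Sigma_\beta$ lie in $[\sigma^2/4,1]$, and $P_\beta\in\mathcal N_\kappa$.

**Lemma 1** *For every estimator of length $N$ there are a set $E\subset\Gamma$ with $|E|\ge\delta M^p$ and distributions $F_\beta\ge(1-\varepsilon)P_\beta$, $\beta\in E$, at which $\theta_0,\dots,\theta_N$ take the same values. Here $\delta=e^{-CN^2}$, and $\delta=e^{-CN\log(N+1)}$ for estimators of averaging type.*

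This lemma implies the theorem. Each $F_\beta$ has the form (1) with $P=P_\beta$, and all of them give the same output $T=(T_z,T_y)$ and $V$. We show that each bias is at least $\delta^2M^2/16\ge\delta^2h^2\kappa/256$ at some $P_\beta$. This is trivial if $\delta M<2$. Otherwise, in each coordinate direction some grid line contains at least $\delta M$ points of $E$. Two of them, $\beta$ and $\gamma$, are at distance $\Delta\ge\delta M\sigma/2$.

Put $a_\beta=(-\beta_1^t,1)^t$. Then $a_\gamma^t\Sigma_\beta a_\gamma=\sigma^2+\|\beta_1-\gamma_1\|^2/4$, and by the Cauchy–Schwarz inequality
$$(T-\mu_\beta)^t\Sigma_\beta^{-1}(T-\mu_\beta)\ge(T_y-\beta_0-\beta_1^tT_z)^2/\sigma^2.$$
If $\beta$ and $\gamma$ differ in the intercept, the right-hand side is at least $\Delta^2/(4\sigma^2)$ for one of them. If they differ in a slope, label them so that $a_\beta^tVa_\beta\ge a_\gamma^tVa_\gamma$. Then
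$$\frac{\lambda_1(\Sigma_\beta^{-1}V)}{\lambda_p(\Sigma_\beta^{-1}V)}\ge\frac{a_\beta^tVa_\beta}{a_\beta^t\Sigma_\beta a_\beta}\cdot\frac{a_\gamma^t\Sigma_\beta a_\gamma}{a_\gamma^tVa_\gamma}\ge\frac{\Delta^2}{4\sigma^2}.$$
This proves both bounds. The remark on orientation follows because $\Delta\ge\delta h/2$ and the last principal axis of $\Sigma_\beta$ tends to the direction of $a_\beta$, uniformly in $\beta$, as $\sigma\to0$.

It remains to prove Lemma 1.

### A.2 Overlap of the distributions

A *dyadic cube* is a cube $J$ of side $\ell(J)\ge\sigma$ obtained from $[0,h)^p$ by repeated halving. A nonempty set $E\subset\Gamma$ is *spread* if it lies in a dyadic cube $J$ and
$$|E\cap J'|\le\big(\ell(J')/\ell(J)\big)^{3/2}|E|\quad\text{for all dyadic }J'\subset J.$$
This is a non-concentration condition of the kind used by Wolff (1995). The next lemma adapts the $L^2$ arguments of Kaufman (1968) and Córdoba (1977).

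**Lemma 2** *Let a spread set $E$ be partitioned into blocks $E_1,\dots,E_n$ of size at most $2|E|/n$. Let $w_i\ge0$ and $\sum_iw_i\le w$ almost everywhere. Then*
$$\frac1{|E|}\sum_{i=1}^n\sum_{\beta\in E_i}P_\beta w_i\le Cn^{-1/12}\max_{\beta\in E}(P_\beta w^2)^{1/2}.$$

*Proof.* Let $\ell=\ell(J)$ and let $b$ be a corner of $J$. Let $\Lambda$ be the probability distribution under which $Z\sim N(0,I/4)$ and, given $Z=z$, the last coordinate is Cauchy with center $b^t\tilde z$ and scale $\ell\|\tilde z\|$. Put $\pi_\beta=dP_\beta/d\Lambda$, and let $\phi_\tau$ be the $N(0,\tau^2)$ density. We have
$$\phi_\sigma(y-\beta^t\tilde z)\,\phi_\sigma(y-\gamma^t\tilde z)=\phi_{\sqrt2\sigma}\big((\beta-\gamma)^t\tilde z\big)\,\phi_{\sigma/\sqrt2}\big(y-(\beta+\gamma)^t\tilde z/2\big).$$
For $\beta,\gamma\in J$, the reciprocal of the Cauchy density has integral at most $C\ell\|\tilde z\|$ against the last factor, because $\sigma\le\ell$. Moreover, $\|\tilde z\|$ times the $N(0,I/4)$ density is at most $C$ times the $N(0,I)$ density. With $\tau^2=2\sigma^2+\|\beta_1-\gamma_1\|^2$, it follows that
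$$\Lambda(\pi_\beta\pi_\gamma)\le C\ell\,\phi_\tau(\beta_0-\gamma_0)\le\frac{C\ell}{\sigma+\|\beta-\gamma\|}.\tag{8}$$

Put $f_i=|E|^{-1}\sum_{\beta\in E_i}\pi_\beta$ and $r=n^{-2/3}$. We bound $\sum_i\Lambda f_i^2$ by summing (8) over pairs in a common block. Pairs with $\sigma+\|\beta-\gamma\|>r\ell$ contribute at most $C/(nr)$. Group the other pairs according to $t/2<\sigma+\|\beta-\gamma\|\le t$, where $t<2r\ell$ is a dyadic side length. Since $E$ is spread, such a group has at most $C(t/\ell)^{3/2}|E|^2$ pairs and contributes at most $C(t/\ell)^{1/2}$. Hence
$$\sum_i\Lambda f_i^2\le C\big(1/(nr)+r^{1/2}\big)\le Cn^{-1/3}.$$
For $f=\max_if_i$ this gives $\Lambda f\le(\Lambda f^2)^{1/2}\le Cn^{-1/6}$. The left-hand side in the lemma equals
$$\sum_i\Lambda(w_if_i)\le\Lambda(wf)\le\big(\Lambda(w^2f)\big)^{1/2}(\Lambda f)^{1/2}.$$
Finally, $f\le\sum_if_i$ gives $\Lambda(w^2f)\le\max_{\beta\in E}P_\beta w^2$. $\square$

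### A.3 The outliers

Let $\mathcal B$ consist of all $P_\beta$, $\beta\in\Gamma$, and the $2p$ distributions $N(\pm e_i,I)$, where $e_1,\dots,e_p$ is the standard basis. For a function $w$ put
$$\|w\|=\max_{P\in\mathcal B}(Pw^2)^{1/2}.$$
Let $\mathcal R$ be the set of probability distributions $R$ with $Rw\le2\|w\|$ for all $w\ge0$. It is convex and contains $\mathcal B$, and its members have densities. Put $m=\varepsilon/2$ and $\eta=\varepsilon/(4N)$.

After $j$ steps we will have a nonempty set $E\subset\Gamma$, mixtures $A_\beta$ of members of $\mathcal B$ for $\beta\in E$, and a nonempty convex set $K\subset\mathcal R$. With $\omega=\omega_05^{-j}$ for a constant $\omega_0\in(0,1)$, they will satisfy the following.

(a) $(1-\varepsilon/4-j\eta)P_\beta\le A_\beta\le P_\beta+G$. Here $G$ is a nonnegative combination of members of $\mathcal B$, not depending on $\beta$, of mass at most $p\varepsilon/2+2j\eta\le p$.

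(b) $\theta_0,\dots,\theta_j$ take the same values at all distributions $(1-m)A+mR$ with $R\in K$ and $A$ in the convex hull of the $A_\beta$.

(c) $\omega(A_\beta-A_\gamma)\in K-K$ for all $\beta,\gamma\in E$.

(d) $\sup_{R\in K}Rw\ge\omega\|w\|$ for all $w\ge0$.

Thus $K$ describes a part of the contamination that is not yet fixed, and (c) and (d) measure how much freedom it retains. The four properties persist when $E$ is replaced by a nonempty subset. At the end we take any $R\in K$ and put $F_\beta=(1-m)A_\beta+mR$. By (a),
$$F_\beta\ge(1-\varepsilon/2)^2P_\beta\ge(1-\varepsilon)P_\beta.$$

*The start.* Let $S(x)=x/\|x\|$ be the spatial sign. Its mean under $N(\pm e_i,I)$ is $\pm c_0e_i$, with $c_0>0$. So for $\|v\|_1\le c_0$ there is a mixture $G_v$ of these $2p$ distributions with $G_vS=v$. Since $P_\beta$ is symmetric about $\beta_0e_p$, the length of $P_\beta S$ is at most $E\min(2,2h/\|Z\|)$, which tends to zero with $h$. Fix $h$ so that $\|P_\beta S\|_1\le c_0\varepsilon/4$ for all $\beta$ and $\sigma$.

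Take $E=\Gamma$ and $A_\beta=(1-\varepsilon/4)P_\beta+(\varepsilon/4)G_v$, with $v$ chosen so that $A_\beta S=0$. Take $K=\{R\in\mathcal R:RS=0\}$. Then (a) is clear, and (b) holds with $\theta_0=0$. Property (c) holds because every $A_\beta$ lies in $K$.

For (d), let $w\ge0$ with $\|w\|>0$, let $P\in\mathcal B$ attain $\|w\|$, and put $f=w/\|w\|$. The distribution $R'$ with density $f+1-Pf$ relative to $P$ lies in $\mathcal R$ and has $R'w\ge\|w\|$. With $\omega_0=c_0/(c_0+p)$, we have $\omega_0R'+(1-\omega_0)G_v\in K$ for a suitable $v$. This gives (d).

*Equalizing one average.* The next lemma describes how the $A_\beta$ will be modified.

**Lemma 3** *Let $f$ be a function and $E'\subset E$ a nonempty set. Let $A_-$ and $A_+$ minimize and maximize $A_\beta f$ over $E'$. There are $E''\subset E'$ with $|E''|\ge\eta|E'|$, a number $v\in[A_-f,A_+f]$, and $s_\beta\in[0,1]$, such that*
$$A'_\beta=(1-\eta)A_\beta+\eta\big(s_\beta A_++(1-s_\beta)A_-\big)$$
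*satisfies $A'_\beta f=v$ for all $\beta\in E''$.*

*Proof.* As $s_\beta$ varies, $A'_\beta f$ covers a subinterval of $[A_-f,A_+f]$ of relative length $\eta$. Some point belongs to at least $\eta|E'|$ of these subintervals. $\square$

The $A'_\beta$ lie in the convex hull of the $A_\beta$. They satisfy (a) for $j+1$, with $G$ replaced by $G+\eta(A_++A_-)$. They also satisfy (c) with the same $K$ and $\omega$, because $K-K$ is convex and symmetric.

For an estimator of averaging type, reduce $K$ to a single distribution and disregard (c) and (d). Apply Lemma 3 to each of the $N$ averages in turn. This preserves (a) and (b) and leaves $|E|\ge\eta^NM^p$, which proves Lemma 1 in this case.

### A.4 A general step

**Lemma 4** *Suppose that (a)–(d) hold after $j<N$ steps and that $E$ is spread. Then they can be made to hold after $j+1$ steps, on a subset of $E$ of size at least $\eta\omega^{24}|E|/C$.*

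*Proof.* By (b), the score $\psi$ of the next step is determined.

*A continuous path of scores.* Let $H$ be the uniform mixture of $\mathcal B$ and let $L>\sup|\psi|$. The functions $\psi(\cdot,t)$, together with the constants $\pm L$, form a totally ordered subset of $L^1(H)$. On this subset $f\mapsto Hf$ is an isometry into $[-L,L]$. Extend its inverse to the closure by continuity, and across the gaps linearly. This gives functions $\chi_u$, $u\in[-L,L]$, that are nondecreasing in $u$ almost everywhere, with $H\chi_u=u$ and $\chi_{\pm L}=\pm L$. Moreover, $\psi(\cdot,t)=\chi_{u(t)}$ almost everywhere, where $u(t)=H\psi(\cdot,t)$. The path is continuous for $\|\cdot\|$, since $\|\chi_u-\chi_{u'}\|^2\le2L|\mathcal B|\,|u-u'|$.

Every distribution $F$ in (b) has a positive density, so $u\mapsto F\chi_u$ is strictly increasing. Hence
$$F\chi_a=0\ \Longrightarrow\ \theta_{j+1}(F)=\inf\{t:u(t)\ge a\}.\tag{9}$$
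It therefore suffices to arrange $F\chi_a=0$ for one common $a$.

Let $k_-(u)$ and $k_+(u)$ be the infimum and supremum of $R\chi_u$ over $K$. Both are continuous and nondecreasing. Put
$$k=\tfrac12(k_-+k_+),\qquad W=k_+-k_-,\qquad g_\beta(u)=(1-m)A_\beta\chi_u+mk(u).$$
Each $g_\beta$ is continuous and strictly increasing from $-L$ to $L$. Let $u_\beta$ be its zero.

*The range of the zeros.* Let $W_0=\min_{\beta\in E}W(u_\beta)$, attained at $\gamma$. By (c),
$$|g_\beta(u_\gamma)|=(1-m)\,|(A_\beta-A_\gamma)\chi_{u_\gamma}|\le W_0/\omega.$$
Both terms of $g_\beta$ are nondecreasing, so $|k(u_\beta)-k(u_\gamma)|\le W_0/(m\omega)$. Each of $k_-$ and $k_+$ changes by at most twice this amount between $u_\gamma$ and $u_\beta$. As $\chi_{u_\beta}-\chi_{u_\gamma}$ has constant sign, every $R\in K$ satisfies
$$R|\chi_{u_\beta}-\chi_{u_\gamma}|\le W_0+\frac{2W_0}{m\omega}\le\frac{3W_0}{m\omega}.$$
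By (d), the function $w=\chi_{\max u_\beta}-\chi_{\min u_\beta}$ then satisfies
$$\|w\|\le\frac{6W_0}{m\omega^2}.\tag{10}$$

*A common approximate zero.* We claim that, for an integer $n\le C\omega^{-24}$, there are a point $a$ and a set $E'\subset E$ with $|E'|\ge|E|/(2n)$ such that
$$|g_\beta(a)|\le mW(a)/4\quad\text{for all }\beta\in E'.\tag{11}$$
The value of $n$ is chosen below. If $|E|<n$, take $E'=\{\beta\}$ and $a=u_\beta$ for any $\beta\in E$.

Otherwise, order $E$ by $u_\beta$ and cut it into $n$ nonempty consecutive blocks $E_i$ of size at most $2|E|/n$. Let $a_i$ and $b_i$ be the smallest and largest $u_\beta$ in $E_i$, and put $w_i=\chi_{b_i}-\chi_{a_i}$. Then $\sum_iw_i\le w$. For $\beta\in E_i$, property (a) gives
$$|g_\beta(a_i)|\le g_\beta(b_i)-g_\beta(a_i)\le P_\beta w_i+Gw_i+k(b_i)-k(a_i).$$
Since $K\subset\mathcal R$, we have $\sum_i\big(Gw_i+k(b_i)-k(a_i)\big)\le(p+2)\|w\|$. By Lemma 2 and (10), there is a constant $c_4\ge1$ with
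$$\frac1{|E|}\sum_i\sum_{\beta\in E_i}|g_\beta(a_i)|\le c_4n^{-1/12}W_0/\omega^2.$$
Take $n=\lceil(8c_4/(m\omega^2))^{12}\rceil$, so that the right-hand side is at most $mW_0/8$. At least half of the $\beta$ then satisfy $|g_\beta(a_i)|\le mW_0/4$ in their own block. Also $W_0\le W(a_i)$, because $a_i$ is one of the zeros. Some block contains at least $|E|/(2n)$ such $\beta$, which proves (11).

*Making the zero exact.* Apply Lemma 3 to $\chi_a$ and $E'$. This gives $E''$, the distributions $A'_\beta$, and their common value $v$. Put $r=-(1-m)v/m$. By (11), $|r-k(a)|\le W(a)/4$. Define
$$K'=\{R\in K:\ R\chi_a=r\}.$$
If $R\in K'$ and $A$ is in the convex hull of the $A'_\beta$, $\beta\in E''$, then $((1-m)A+mR)\chi_a=0$. So (b) holds for $j+1$ by (9). Property (a) was checked after Lemma 3.

For every $R\in K$, the number $(5r-R\chi_a)/4$ lies within $7W(a)/16$ of $k(a)$. By convexity it equals $R^*\chi_a$ for some $R^*\in K$, which can be chosen to depend only on the value $R\chi_a$. Then
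$$\tfrac15R+\tfrac45R^*\in K'.$$
Thus $K'$ is nonempty and satisfies (d) with $\omega/5$. For (c), write $\omega(A'_\beta-A'_\gamma)=R_1-R_2$ with $R_1,R_2\in K$. Since $A'_\beta\chi_a=A'_\gamma\chi_a$, we have $R_1\chi_a=R_2\chi_a$. The same $R^*$ therefore serves for both, and $(R_1-R_2)/5\in K'-K'$. Finally, $|E''|\ge\eta|E|/(2n)$. $\square$

### A.5 End of the proof of Lemma 1

Define
$$\Phi(E)=\max_J\ |E\cap J|\,\big(h/\ell(J)\big)^{3/2},$$
where $J$ ranges over the dyadic cubes. Initially $\Phi(\Gamma)\ge M^p$. Before each step, replace $E$ by $E\cap J$ for a maximizing cube $J$. The new set is spread and has the same value of $\Phi$. Lemma 4 then yields a subset of it, still contained in $J$, for which $\Phi$ is at least $\eta\omega^{24}/C$ times as large. After $N$ steps,
$$\Phi(E)\ge\delta_0M^p,\qquad\delta_0=\prod_{j=0}^{N-1}\frac{\eta\,(\omega_05^{-j})^{24}}{C}\ge e^{-CN^2}.$$
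So some dyadic cube $J$ of side $xh$, with $x\le1$, satisfies
$$\delta_0x^{3/2}M^p\le|E\cap J|\le x^pM^p.$$
As $p\ge2$, this forces $x^{1/2}\ge\delta_0$. Hence $|E|\ge\delta_0^4M^p$, which proves Lemma 1 and Theorem 1. $\square$
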